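# Internal Representations and Storage Capacity: an Elementary Approach to Large Parity and Committee Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monasson and Zecchina obtained by the replica method that, in tree networks with $K\gg1$ hidden units, the entropies of internal representations vanish at the load $\log K/\log 2$ for the parity machine and at $\frac{16}{\pi}\sqrt{\log K}$ for the committee machine. We give a short proof of the parity result, which locates both vanishing points and the storage capacity up to an additive constant. The committee result cannot be proved, because it is false: the capacity of the tree committee machine lies between two positive constants that do not depend on $K$.

---

The number of random patterns that a perceptron can store is known both from a count of regions [1] and from the volume of its solutions [2]. With $K$ hidden units, counting gives only an upper bound of order $\log K$ patterns per weight [3]. Finer estimates have come from replica calculations [4]. Monasson and Zecchina [5] split the solutions according to their internal representations and computed two entropies, ${\cal N}_D$ for the dominant representations and ${\cal N}_R$ for all of them. Their main result is that for large $K$ both vanish at $\log K/\log2$ (parity) and at $\frac{16}{\pi}\sqrt{\log K}$ (committee), values which they expected to be the capacities. The derivation uses two analytic continuations, a replica symmetric Ansatz and a partial stability analysis. The divergence of the committee capacity is still quoted in later work [6,7]. The best rigorous bounds that we know of, due to Stojnic [7], are upper bounds for Gaussian patterns which improve on [3]. We have found no earlier proof of the parity result and no bound on the committee capacity that is uniform in $K$.

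This letter settles both halves of that result, for the binary patterns used in [5]. The parity half is proved in full. We use the second moment method, as was done for symmetric perceptrons in [8], and a single one-dimensional integral controls both the volume and the entropy. The committee half is refuted and replaced by the correct order of magnitude. The tools for this are classical, namely Dudley's chaining [9] and the contraction principle [10], which are routinely applied to voting classifiers [11]. We reprove them in the form needed. Besides textbook probability, we quote only Cover's count, the Berry–Esseen theorem in the plane and McDiarmid's inequality.

The network has $K$ hidden units with $n=N/K$ inputs each. The weight vectors $J_\ell$ are independent and uniform on the unit sphere of $\mathbb R^n$. The training set consists of $P=\alpha N$ patterns $\xi^\mu=(\xi_1^\mu,\dots,\xi_K^\mu)$ and outputs $\sigma^\mu$, all of whose entries are independent fair signs. Rounding $P$ to an integer affects nothing below. The internal representation is the array ${\cal T}=\{\tau^\mu_\ell\}$, where $\tau_\ell^\mu=\mathrm{sign}(J_\ell\cdot\xi_\ell^\mu)$. Pattern $\mu$ is stored by the parity machine if $\prod_\ell\tau_\ell^\mu=\sigma^\mu$, and by the committee machine if $\sigma^\mu\sum_\ell\tau^\mu_\ell>0$. We discard throughout the null set of weight vectors orthogonal to a vertex of the cube. For any fixed weights, the $\tau_\ell^\mu$ are then independent fair signs.

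Let $V_{\cal T}$ be the measure of the weights that store all patterns with representation ${\cal T}$. Let $V_G=\sum_{\cal T}V_{\cal T}$, and let $Z$ be the number of nonzero $V_{\cal T}$. The two entropies of [5] are

$$
{\cal N}_R=\frac1N\log Z,\qquad {\cal N}_D=-\frac1N\sum_{\cal T}\frac{V_{\cal T}}{V_G}\log\frac{V_{\cal T}}{V_G},
$$

and we set both to zero when $Z=0$. Thus $0\le{\cal N}_D\le{\cal N}_R$. Limits are taken as $N\to\infty$ at fixed $K$ and $\alpha$, and "w.h.p." means with probability tending to one. The capacity $\alpha_c$ is the supremum of the loads at which $Z\ge1$ w.h.p. Likewise $\alpha_D$ (resp. $\alpha_R$) is the supremum of the loads at which ${\cal N}_D$ (resp. ${\cal N}_R$) exceeds some positive constant w.h.p. Hence $\alpha_D\le\alpha_R\le\alpha_c$. Our results are the following.

**(P)** *For the parity machine with $K\ge3$ and $\alpha\ge1$, put $s=\log(e\alpha K)-\alpha\log2$. If $s<0$, then $Z=0$ w.h.p. If $s\ge3$, then w.h.p. $V_G=(1+o(1))2^{-P}$ and*

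$$
s-3-o(1)\le{\cal N}_D\le{\cal N}_R\le s+o(1).\tag{1}
$$

*Consequently, as $K\to\infty$, each of $\alpha_D,\alpha_R,\alpha_c$ equals $\log_2K+\log_2\log_2K+O(1)$.*

**(C)** *For the committee machine with any $K$ and $N$, and $\alpha\ge480^2$, one has $\mathrm{Prob}(Z\ge1)\le e^{-P/72}$. If $\alpha\le1/64$, then $Z\ge1$ w.h.p. Consequently, for every $K$,*

$$
\alpha_D\le\alpha_R\le\alpha_c\le480^2,\qquad \alpha_c\ge1/64.\tag{2}
$$

The last sentence of (P) follows from the others, since $s$ crosses both $3$ and $0$ at loads of the stated form. The entropies are bounded uniformly in $N$, so the estimates also hold for their averages over the training set. The constants have not been optimized.

Both upper bounds start from Cover's count [1]. On any $m\ge n$ patterns, repeated or not, one hidden unit realizes at most

$$
2\sum_{j<n}\binom{m-1}{j}\le(em/n)^n\tag{3}
$$

sign vectors. For $\alpha\ge1$ there are therefore at most $(e\alpha K)^N$ realizable representations. Each matches the random outputs with probability $2^{-P}$, so $\mathbb EZ\le e^{Ns}$. Markov's inequality gives the first assertion of (P) and the upper bound in (1). This is the argument of Mitchison and Durbin [3].

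We turn to the lower bounds for the parity machine. For unit vectors $w,w'$, let $\rho(w,w')$ be the average of $\mathrm{sign}(w\cdot x)\,\mathrm{sign}(w'\cdot x)$ over $x\in\{\pm1\}^n$. Let $\Omega$ be the set of unit vectors whose coordinates are all at most $\eta=n^{-2/5}$ in modulus. The complement of $\Omega$ has measure at most $2ne^{-n\eta^2/2}=o(1)$. Everything will follow from one estimate: for real $a>0$ and $k\ge3$ such that $2^a\le e^{-2}ak$,

$$
I(a,k):=\int_{\Omega^2}\big(1+|\rho(w,w')|^k\big)^{an}\,dw\,dw'\le1+o(1).\tag{4}
$$

Grant (4) for the moment, and suppose $s\ge3$, that is, $2^\alpha\le e^{-2}\alpha K$. Let $U_{\cal T}$ be the part of $V_{\cal T}$ in which every $J_\ell$ lies in $\Omega$, and put $U=\sum_{\cal T}U_{\cal T}$. Fixed weights store the training set with probability $2^{-P}$. Hence $\mathbb EU=(1-o(1))2^{-P}$ and $\mathbb E(V_G-U)=o(2^{-P})$.

Two networks $J,J'$ both store a given pattern with probability $\frac14(1+\prod_\ell\rho_\ell)$, where $\rho_\ell=\rho(J_\ell,J'_\ell)$. Hölder's inequality gives $1+\prod_\ell|\rho_\ell|\le\prod_\ell(1+|\rho_\ell|^K)^{1/K}$. The hidden units then decouple:

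$$
\mathbb EU^2\le4^{-P}I(\alpha,K)^K\le(1+o(1))\,4^{-P}.
$$

By the inequalities of Chebyshev and Markov, $2^PU$ and $2^PV_G$ both tend to $1$ in probability.

The same integral bounds the entropy. Define $a$ and $k$ by $2^a=e^{-2}\alpha K$ and $ak=\alpha K$. Then $(a-\alpha)\log2=s-3\ge0$ and $k=e^22^a/a\ge3$, so (4) applies. Two networks store a given pattern with the same hidden signs with probability $\frac12\prod_\ell\frac{1+\rho_\ell}2$. Since $P=akn$, and $(\frac{1+\rho}2)^k\le\frac{1+|\rho|^k}2$ by convexity,

$$
\mathbb E\sum_{\cal T}U_{\cal T}^2\le2^{-P}\,2^{-aN}I(a,k)^K\le(1+o(1))\,4^{-P}e^{-N(s-3)}.
$$

Thus $\sum_{\cal T}(U_{\cal T}/U)^2\le Ne^{-N(s-3)}$ w.h.p. By Jensen's inequality, the entropy of a distribution $p$ is at least $-\log\sum p^2$. The distribution $U_{\cal T}/U$ therefore has entropy at least $N(s-3)-\log N$. It enters the distribution $V_{\cal T}/V_G$ as a mixture component of weight $U/V_G\to1$. Concavity of the entropy now gives the lower bound in (1).

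It remains to establish (4). Let $\theta$ be the angle between $w$ and $w'$, and let $r=|1-2\theta/\pi|$. For independent uniform vectors, $\theta$ has density proportional to $\sin^{n-2}\theta$. So $r$ has density at most $C\sqrt n\cos^{n-2}(\pi r/2)$ on $[0,1]$, where $C$ denotes absolute constants.

We use the following form of the Berry–Esseen theorem [12]. If independent centred vectors $X_i\in\mathbb R^2$ have a sum with identity covariance, then the probability that the sum lies in a convex set differs from the standard Gaussian measure of that set by at most $C\sum_i\mathbb E\|X_i\|^3$. Take $X_i=x_i(w_i,v_i)$, where $v=(w'-w\cos\theta)/\sin\theta$. For $w,w'\in\Omega$ we have $\|X_i\|\le3\eta/\sin\theta$ and $\sum_i\|X_i\|^2=2$. The event $\{w\cdot x>0,\ w'\cdot x>0\}$ has probability $(1+\rho)/4$, and it corresponds to a wedge of Gaussian measure $(\pi-\theta)/2\pi$. Therefore

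$$
|\rho|\le r+\frac{C\eta}{\cos(\pi r/2)}.\tag{5}
$$

We next check that, under the hypotheses of (4),

$$
(1+r^k)^a\cos(\pi r/2)<1\qquad(0<r\le1).\tag{6}
$$

If $ar^{k-2}\le1$, this follows from $(1+r^k)^a<e^{r^2}$ and $\cos(\pi r/2)\le e^{-r^2}$. Otherwise put $t=k(1-r)$. Then $r\le e^{-t/k}$, so that $t\le3\log a\le3a/e$. Moreover $\cos(\pi r/2)\le\pi t/2k$. The left side of (6) is thus at most

$$
\frac{\pi}{2e^2}\,at\Big(\frac{1+e^{-t}}2\Big)^a\le\frac{\pi}{2e^2}\,at\,e^{-\frac38a\min(t,1)}.
$$

Here we used $\frac12(1+e^{-t})\le e^{-t/2+t^2/8}$ for $t\le1$, and monotonicity for $t\ge1$. For $t\le1$ we have $ate^{-3at/8}\le8/(3e)$. For $t\ge1$ we have $ate^{-3a/8}\le\frac3ea^2e^{-3a/8}\le256/(3e^3)<4.3$. Since $2e^2/\pi>4.7$, (6) follows.

Now split the integral (4) according to $r$. Fix a small $r_0\le1/2$, and define $r_1$ by $\cos(\pi r_1/2)=2^{-a-1}$.

- For $r\le\eta$, (5) gives $|\rho|\le C\eta$. The integrand is at most $\exp(Can\eta^3)=1+o(1)$.
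- For $\eta<r\le r_0$, (5) gives $|\rho|\le Cr$, so $a|\rho|^k\le r^2/2$ if $r_0$ is small enough. This range contributes $O(\sqrt n\,e^{-n\eta^2/2})=o(1)$.
- For $r_0<r\le r_1$, (5) gives $|\rho|\le r+o(1)$ uniformly. By (6) and compactness, the contribution is exponentially small.
- For $r>r_1$, the contribution is at most $C\sqrt n\,2^{an}2^{-(a+1)(n-2)}=o(1)$.

This proves (4), and with it (P).

The committee machine behaves differently because its output depends on a *sum* of hidden signs. Each unit can shift the average of its signs over the training set by only $O(\sqrt{n/P})$. All $K$ units together can shift the average vote by $O(\sqrt{K/\alpha})$, whereas storage requires a change of order $\sqrt K$. We first prove the statement about one unit. Let $A\subset\{\pm1\}^P$ be the set of sign vectors it realizes on any given patterns, and let $\epsilon$ be a vector of independent fair signs. Then

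$$
\mathbb E\max_{\tau\in A}\epsilon\cdot\tau\le20\sqrt{nP}.\tag{7}
$$

It is essential that (7) contains no factor $\sqrt{\log(P/n)}$, which a direct union bound over (3) would produce.

Following Dudley [9], for $j\ge0$ let $A_j$ be a maximal subset of $A$ whose elements differ pairwise in more than $4^{-j}P$ places. Then $A_0$ is a single point, and $A_j=A$ for large $j$. For $j\ge1$, draw $32^jn$ indices independently and uniformly from $\{1,\dots,P\}$. By (3) and Cauchy–Schwarz, two independent uniform elements of $A_j$ agree on these indices with probability at least $(32^je)^{-n}$. Averaging over the indices gives

$$
(32^je)^{-n}\le|A_j|^{-1}+(1-4^{-j})^{32^jn}\le|A_j|^{-1}+e^{-8^jn}.
$$

The last term is at most half the left side. Hence $|A_j|\le2(32^je)^n\le e^{6jn}$.

By maximality, each element of $A_j$ has a parent in $A_{j-1}$ at Euclidean distance at most $4\cdot2^{-j}\sqrt P$. Every $\tau\in A$ is the point of $A_0$ plus one child-minus-parent difference from each level. For $M$ vectors $y$ of norm at most $R$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give $\mathbb E\max_y\epsilon\cdot y\le R\sqrt{2\log M}$. The left side of (7) is therefore at most

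$$
4\sqrt{12nP}\sum_{j\ge1}2^{-j}\sqrt j\le4\sqrt{24nP}<20\sqrt{nP}.
$$

Replacing $\xi^\mu$ by $\sigma^\mu\xi^\mu$, we may assume from now on that all outputs are $+1$. Put

$$
h_J^\mu=\frac1{\sqrt K}\sum_\ell\tau_\ell^\mu,\qquad\varphi(h)=\min\{1,\max(-h,0)\}.
$$

For fixed $J$, the field $h=h_J^\mu$ is symmetric, with $\mathbb Eh^2=1$ and $\mathbb Eh^4\le3$, and its law does not depend on $J$. Since $\min(1,|h|)\ge\frac23h^2-\frac19h^4$, the mean $\bar\varphi=\mathbb E\varphi(h)$ is at least $1/6$. A network that stores the training set has $\varphi(h_J^\mu)=0$ for all $\mu$. Thus $Z\ge1$ implies

$$
D:=\max_J\sum_\mu\big(\bar\varphi-\varphi(h_J^\mu)\big)\ge P/6.\tag{8}
$$

On the other hand,

$$
\mathbb ED\le2\,\mathbb E\max_J\sum_\mu\epsilon_\mu\varphi(h_J^\mu)\le2\,\mathbb E\max_J\sum_\mu\epsilon_\mu h_J^\mu\le2\sqrt K\cdot20\sqrt{nP}=\frac{40P}{\sqrt\alpha}.\tag{9}
$$

For the first inequality, write $\bar\varphi$ as an average over an independent copy of the training set, and move that average outside the maximum. Exchanging a pattern with its copy preserves the joint law, so the $\mu$-th difference may be multiplied by $\epsilon_\mu$. Then maximize the two resulting sums separately.

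For the second inequality, remove $\varphi$ from one term at a time [10]. If $u_J$ denotes the sum of the other terms, the average over $\epsilon_\mu$ equals

$$
\tfrac12\max_{J,J'}\big[u_J+u_{J'}+\varphi(h_J^\mu)-\varphi(h_{J'}^\mu)\big]\le\tfrac12\max_{J,J'}\big[u_J+u_{J'}+|h_J^\mu-h_{J'}^\mu|\big].
$$

The modulus can be dropped, by the symmetry between $J$ and $J'$. What remains is the same average with $h_J^\mu$ in place of $\varphi(h_J^\mu)$.

For the third inequality, the maximum splits into one maximum for each hidden unit, and (7) applies to each.

If $\alpha\ge480^2$, then (9) gives $\mathbb ED\le P/12$. McDiarmid's inequality [13] states that a function of $P$ independent variables, which changes by at most $1$ when any one of them is changed, exceeds its mean by $t$ or more with probability at most $e^{-2t^2/P}$. The function $D$ of the $P$ patterns has this property. Hence (8) has probability at most $e^{-P/72}$. This proves the upper bound in (C) and refutes the $\frac{16}\pi\sqrt{\log K}$ law.

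The refutation does not need the lower bound in (C), which shows that the capacity is exactly of order one. To prove it we train the units one after another, in the spirit of the multistage majority procedures of [14]. We first choose target frequencies for the hidden signs. Let $p$ be the probability law on $\{\pm1\}^K$ proportional to $(\sum_\ell\tau_\ell)_+^2$, where $x_+=\max(x,0)$. This function has uniform average $K/2$. For a prefix $u=(\tau_1,\dots,\tau_{\ell-1})$ with $p(u)>0$, put $b_u=\mathbb E_p[\tau_\ell\mid u]$. We have $b_u>0$, because $x_+^2$ is nondecreasing and is strictly increasing where it is positive.

Conditioning on all the other $K-1$ signs can only increase the mean square of this bias. Let $S$ be a sum of $K-1$ fair signs, and put $x=(S+1)_+$ and $y=(S-1)_+$. With the convention $0/0=0$, we obtain at every level $\ell$

$$
\sum_up(u)b_u^2\le\frac1K\,\mathbb E\frac{(x^2-y^2)^2}{x^2+y^2}\le\frac2K\,\mathbb E(x-y)^2\le\frac8K.\tag{10}
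$$

Choose integers $P_\tau$ with sum $P$, vanishing where $p$ does, such that $P_\tau/P\to p(\tau)$. Let $P_u$ be their sum over the extensions of $u$. Before unit $\ell$ is trained, the patterns will be divided into groups of sizes $P_u$, indexed by the prefixes of length $\ell-1$. The division depends only on the inputs of the earlier units, and the signs already assigned to a pattern of group $u$ are coordinatewise at least $u$.

It suffices to find, w.h.p., a vector $J_\ell$ that gives the sign $+1$ to at least $P_{u+}$ patterns of each group $u$. We then place $P_{u+}$ of those in group $u+$ and the rest of the group in $u-$. After $K$ steps, the signs of every pattern dominate a vector with positive sum, so all patterns are stored.

Fix $\ell$, condition on the earlier units, and write $\xi^\mu$ for $\xi_\ell^\mu$ and $b_\mu$ for the bias of the group of $\mu$. Let $F$ be the set of patterns with $b_\mu>1/2$. By (10) and $\alpha\le1/64$,

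$$
\gamma:=1-\lim\frac{|F|}n\ge1-32\alpha\ge\frac12,\qquad B:=\lim\frac1n\sum_{\mu\notin F}b_\mu^2\le8\alpha\le\frac18.
$$

A subspace of dimension $j$ contains at most $2^j$ vertices of the cube [15]. So the patterns of $F$ are linearly independent, except with probability at most $2^{|F|-n}$. Condition on such patterns, let $\Pi$ be the projection onto their orthogonal complement, and take the projected Hebb vector

$$
J=\Pi\sum_{\mu\notin F}b_\mu\xi^\mu.
$$

If some patterns lie outside $F$, then $B>0$. We claim that the fields $J\cdot\xi^\mu/n$ of any two of them converge in law to independent Gaussians, with means $\gamma b_\mu$ and variance $\gamma B$.

To see this, remove the two patterns $\mu,\mu'$ from the sum defining $J$, and call the result $W$. If a vector $z$ has independent centred coordinates with variance $v$ and fourth moment at most $3v^2$, then $z\cdot\Pi z$ has mean $v\,\mathrm{Tr}\,\Pi$ and variance at most $2v^2n$. Hence $\|W\|^2/n^2\to\gamma B$ and $\xi^\mu\cdot\Pi\xi^\mu/n\to\gamma$ in probability. Also $\xi^\mu\cdot\Pi\xi^{\mu'}/n\to0$, since its mean square is at most $1/n$. Each coordinate of $W$ is a weighted sum of fair signs with variance $O(n)$, so Hoeffding's inequality gives $\|W\|_\infty=O(\sqrt{n\log n})$ w.h.p. Given $W$, the variables $W\cdot\xi^\mu/n$ and $W\cdot\xi^{\mu'}/n$ are independent, and the central limit theorem proves the claim.

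Let $\Phi$ be the standard normal distribution function. By Chebyshev's inequality, the fraction of positive fields in a group $u$ outside $F$ tends in probability to

$$
\Phi\big(b_u\sqrt{\gamma/B}\big)\ge\Phi(2b_u)>\frac{1+b_u}2=\lim\frac{P_{u+}}{P_u}.
$$

The strict inequality holds for $0<b_u\le1/2$ by concavity, since $\Phi(1)>3/4$. The fields of the patterns in $F$ are zero. By linear independence, an arbitrarily small generic change of $J$ within a suitable open cone makes them all positive, while keeping the other positive fields positive. Normalizing gives the required $J_\ell$ and completes the proof of (C).

We close with a comment that is not part of the proofs. The stability criterion of [5] requires a certain product of eigenvalues to be smaller than $1/K^2$. For the committee machine, the excess found there is $\Delta_{011}\simeq\sqrt2/(\pi^3K)$, and its decay with $K$ was read as marginal stability. Relative to $1/K^2$, however, this excess diverges, which is consistent with the failure of the replica symmetric value. Our results concern random patterns and the tree architecture only. They do not address the finite-$K$ formulas or the generalization curves of [5]. Whether the committee capacity has a limit as $K\to\infty$, and what that limit is, we leave open.

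---

[1] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).

[2] E. Gardner, J. Phys. A **21**, 257 (1988).

[3] G. J. Mitchison and R. M. Durbin, Biol. Cybern. **60**, 345 (1989).

[4] E. Barkai, D. Hansel and I. Kanter, Phys. Rev. Lett. **65**, 2312 (1990), where the parity capacity $\log K/\log2$ was obtained by replicas; E. Barkai, D. Hansel and H. Sompolinsky, Phys. Rev. A **45**, 4146 (1992); A. Engel, H. Köhler, F. Tschepke, H. Vollmayr and A. Zippelius, Phys. Rev. A **45**, 7590 (1992).

[5] R. Monasson and R. Zecchina, Phys. Rev. Lett. **75**, 2432 (1995), arXiv:cond-mat/9501082. Details of the committee calculation are in arXiv:cond-mat/9601122.

[6] J. A. Zavatone-Veth and C. Pehlevan, Phys. Rev. E **103**, L020301 (2021).

[7] M. Stojnic, arXiv:2312.08244 and arXiv:2312.08257.

[8] B. Aubin, W. Perkins and L. Zdeborová, J. Phys. A **52**, 294003 (2019).

[9] R. M. Dudley, Ann. Probab. **6**, 899 (1978).

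[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Chap. 4.

[11] V. Koltchinskii and D. Panchenko, Ann. Statist. **30**, 1 (2002); P. L. Bartlett and S. Mendelson, J. Mach. Learn. Res. **3**, 463 (2002).

[12] V. Bentkus, Teor. Veroyatnost. i Primenen. **49**, 400 (2004); M. Raič, Bernoulli **25**, 2824 (2019).

[13] C. McDiarmid, in *Surveys in Combinatorics 1989* (Cambridge University Press, 1989), p. 148.

[14] Y. Freund, Inform. and Comput. **121**, 256 (1995); J. H. Kim and J. R. Roche, J. Comput. System Sci. **56**, 223 (1998).

[15] A. M. Odlyzko, J. Combin. Theory A **47**, 124 (1988). The bound holds because some $j$ coordinates determine every vector of the subspace.
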